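# A Log-Sobolev Inequality for Constraint-Coupled Nonconvex Problems, Uniform in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the Gibbs measures of problems in which $N$ agents, with nonconvex costs on convex domains, interact through a convex function of $S$ aggregate quantities. We assume that the cost becomes $\alpha$-strongly convex once a term of oscillation at most $\rho$ is removed from each agent. We prove a logarithmic Sobolev inequality with constant $C_S e^{cS\rho}/\alpha$ in two cases. In the first, the contributions to the aggregates are linear, strong convexity holds agent by agent, and hard coupling constraints are allowed. In the second, the contributions are nonlinear with ranges of diameter at most one, and the coupling is $\rho$-Lipschitz, possibly nonsmooth. The constant depends neither on $N$ nor on the local dimensions, and its exponent is optimal up to the universal factor $c$. For bounded data with a fixed feasibility margin per agent, it follows that a noisy continuous-time primal decomposition, which uses no convex hulls, finds with high probability a feasible point of any fixed accuracy per agent in $O(\log N)$ relaxation times of the network.

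**Keywords:** Distributed nonconvex optimization; primal decomposition; logarithmic Sobolev inequality

## 1. INTRODUCTION

In large networks of nonlinear systems, many agents compete for few resources. Camisa and Notarstefano (2019) treat the resulting nonconvex problem by primal decomposition of a convexified version. They rely on the Shapley–Folkman principle that, with $S$ coupling constraints, only about $S+1$ of the $N$ nonconvexities matter. As they observe, the required convex hulls may be hard to describe. One could instead run a noisy local method on the nonconvex problem itself, but the classical bound of Holley and Stroock (1987) on its relaxation time is exponential in $N$. We ask whether the Shapley–Folkman principle also governs this time.

Earlier work falls into two groups, one on optimization and one on functional inequalities. In the first, Aubin and Ekeland (1976) bound the duality gap independently of $N$, while Vujanic et al. (2016) and Dubois-Taine and d'Aspremont (2024) recover primal solutions from convex relaxations. In Swenson et al. (2019), distributed annealing is shown to converge asymptotically for cost-coupled problems.

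In the second group, bounds uniform in $N$ for identical scalar variables with a prescribed sum are given in Landim et al. (2002) and Caputo (2003). Menz and Otto (2013) obtain the logarithmic Sobolev inequality (LSI) for every strongly convex potential with a bounded Lipschitz perturbation, through a local Cramér theorem. Nonlinear convex interactions are treated in Wang (2024) and Chewi et al. (2024); see also Monmarché (2026) and, for a singular pair interaction, Rosenzweig (2026). These works use the mean-field scaling. In our set-up this means a coupling function with Hessian of order $1/N$, which excludes hard constraints and exact penalties.

Our main result, Theorem 6, replaces the Holley–Stroock factor $e^{N\rho}$ by $C_Se^{cS\rho}$ under either alternative of Assumption 1. The first alternative covers arbitrary linear coupling constraints on heterogeneous agents of any dimension. The second covers bounded nonlinear contributions under a Lipschitz convex penalty. No smallness, nondegeneracy or smoothness of the coupling is needed. The two estimates behind the theorem concern the resampling of a random fraction of the agents. For Lipschitz couplings they hold on arbitrary local sets, including finite ones.

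Section 2 gives the set-up and the classical tools. Section 3 proves the two resampling estimates. Section 4 derives the LSI and applies it to a distributed algorithm, and Section 5 shows that the exponent has the right order.

## 2. OPTIMIZATION SET-UP AND PRELIMINARIES

Throughout, $S\ge1$. The letter $c$ denotes universal constants and $C$ denotes constants depending only on $S$. Both may change between occurrences. The Euclidean norm is $|\cdot|$ and relative entropy is $H(\cdot|\cdot)$. We write $\nu[\phi]=\int\phi\,d\nu$ and $\operatorname{Ent}_\nu\phi=\nu[\phi\log\phi]-\nu[\phi]\log\nu[\phi]$.

### 2.1 Constraint-Coupled Set-up

Consider the problem
$$\min\ \sum_{i=1}^N f_i(x_i)\quad\text{subj. to}\quad \sum_{i=1}^N g_i(x_i)\le0,\quad x_i\in X_i,\tag{1}$$
with $g_i:X_i\to\mathbb R^S$. We represent the coupling by a convex function $F:\mathbb R^S\to\mathbb R$ and put
$$V(x)=\sum_i f_i(x_i)+F\Big(\sum_i g_i(x_i)\Big),\qquad \nu(dx)\propto e^{-V(x)}dx\ \text{ on }\prod_iX_i.\tag{2}$$

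**Assumption 1.** Each $X_i\subset\mathbb R^{n_i}$ is a convex body, and $f_i$, $g_i$ and $W_i:X_i\to[0,\rho]$ are continuous. For some $\alpha>0$, one of the following holds.

- **(A)** Each $g_i$ is linear and each $f_i-W_i$ is $\alpha$-strongly convex.
- **(B)** The function $V-\sum_iW_i$ is $\alpha$-strongly convex. In some norm $\|\cdot\|$ on $\mathbb R^S$, each $g_i(X_i)$ has diameter at most $1$ and $F$ is $\rho$-Lipschitz. □

### 2.2 Motivation: Nonlinear Optimal Control

Let $x_i$ be the input sequence of a smooth nonlinear system whose states have been eliminated. After scaling, $\operatorname{diam}X_i\le1$, $0\le f_i\le1$, and each component of $g_i$ has oscillation at most $1$ and Hessian $\succeq-I$. Put $\psi(z)=\max\{0,z_1,\dots,z_S\}$. At inverse temperature $\beta$, the exact-penalty cost is
$$V=\beta\Big(\sum_if_i+M\psi\big(\textstyle\sum_ig_i\big)\Big).$$
The function $\psi(\sum_ig_i)+|x|^2/2$ is a maximum of convex functions. Hence (B) holds with $\alpha=\beta$ and $\rho=\beta(M+2)$, by taking $W_i=\beta f_i+\frac{\beta(M+1)}2(1-|x_i-\bar x_i|^2)$ for any $\bar x_i\in X_i$.

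### 2.3 Review of Classical Tools

**(F1)** A law $\nu$ with an $\alpha$-strongly convex potential on a convex set satisfies $\operatorname{Var}_\nu\phi\le\alpha^{-1}\nu[|\nabla\phi|^2]$ and $\operatorname{Ent}_\nu\phi^2\le2\alpha^{-1}\nu[|\nabla\phi|^2]$. Every law satisfies Rothaus' inequality $\operatorname{Ent}_\nu\phi^2\le\operatorname{Ent}_\nu(\phi-\nu[\phi])^2+2\operatorname{Var}_\nu\phi$. See Bakry et al. (2014).

**(F2)** In dimension at most $S$, a centered log-concave density with identity covariance is at least $1/C$ on $\{|z|\le1/9\}$ and at most $C$ everywhere (Lovász and Vempala, 2007, Theorem 5.14). By log-concavity, it is then at most $Ce^{-|z|/C}$.

**(F3)** Let $a,b$ be continuous on a convex body. If some log-concave law on it gives $\int a\ge0$ and $\int b>0$, then so does a point mass or a law with log-affine density on a segment (Fradelizi and Guédon, 2004).

**(F4)** Let a continuous map $[0,1]\times\mathbb S^d\to\mathbb R^d$ be odd in its second argument. Then its zero set contains a connected set meeting both ends of $[0,1]$; cf. Schick et al. (2011). Indeed, for a generic smooth map the zeros modulo antipodes form a compact one-manifold with an odd number of boundary points over each end. An arc therefore joins the ends, and the general case follows by a Hausdorff limit.

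**(F5)** A *maximal basis* of a finite family in $\mathbb R^S$ is a subfamily that is a basis of its span and has maximal volume. By Cramer's rule, every member $v$ has coefficients in $[-1,1]$ in such a basis $(v_j)$. In particular $vv^\top\preceq S\sum_jv_jv_j^\top$.

**(F6)** Let $q>0$ be continuous on $\mathbb R^S$, with $q(z+w)q(z-w)\le\Gamma q(z)^2$ for all $z,w$. Then
$$q(tz+(1-t)z')\ge\Gamma^{-1}q(z)^tq(z')^{1-t},\qquad t\in[0,1],$$
and $q\le\hat q\le\Gamma^Sq$ for some log-concave $\hat q$; cf. Hyers and Ulam (1952). Indeed, the largest excess $E$ of $-\log q$ over a chord satisfies $E\le(E+\log\Gamma)/2$. The second claim follows by induction and Carathéodory's theorem.

## 3. APPROACH BY RANDOM RESAMPLING

*Approach idea:* a random fraction $e^{-\rho}$ of the agents can be regarded as convex. It is therefore enough to compare the total variance and entropy with those created by resampling such a fraction.

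### 3.1 Systems and Symmetrization

A *system* is a law $\nu\propto e^{-F(\sum_i g_i(x_i))}\prod_im_i(dx_i)$, with $F$ finite and convex, of one of two types.

- **Type A.** The law $m_i$ has density proportional to $e^{-U_i-W_i}$ on a compact interval, with $U_i$ continuous and convex and $0\le W_i\le\rho$. Moreover, $g_i(x_i)=x_ia_i$ with $a_i\in\mathbb R^S$.
- **Type B.** The $m_i$ are arbitrary laws on standard Borel spaces. In some norm, each $g_i$ has a range of diameter at most $1$ and $F$ is $\rho$-Lipschitz.

Conditioning on some of the agents translates $F$, so it preserves the type.

A *$\theta$-block* is a random set $B$, independent of $x\sim\nu$, that contains each agent independently with probability $\theta$. For bounded $\phi$, nonnegative in the second formula, put
$$\mathcal V_\theta(\phi)=\mathbb E\operatorname{Var}(\phi\mid B,x_{B^c}),\qquad \mathcal E_\theta(\phi)=\mathbb E\operatorname{Ent}(\phi\mid B,x_{B^c}).$$
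Both are nondecreasing in $\theta$.

Let $x,x'$ be independent with law $\nu$. We define side information $\mathcal G_0$ and variables $\zeta_i$ as follows.

*Type A.* Put $T=(x+x')/2$ and $D=(x-x')/2$. The function $u_i(s)=e^{-U_i(T_i+s)-U_i(T_i-s)}$, extended by zero, is even and log-concave. Draw $t_i$ uniformly from $(0,u_i(D_i))$ and write $\{u_i\ge t_i\}=[-r_i,r_i]$. Let $\mathcal G_0$ be generated by $T$ and the $t_i$, and set
$$\zeta_i=D_i/r_i,\qquad c_i=r_ia_i,\qquad \omega_i(s)=e^{-W_i(T_i+r_is)-W_i(T_i-r_is)}.$$
Let $\upsilon$ be the uniform law on $[-1,1]$.

*Type B.* Draw independent uniform signs $\zeta_i$. Let $(x_i^+,x_i^-)$ be $(x_i,x_i')$ if $\zeta_i=1$, and $(x_i',x_i)$ otherwise. Let $\mathcal G_0$ be generated by $x^\pm$. Set $c_i=(g_i(x_i^+)-g_i(x_i^-))/2$ and $\omega_i\equiv1$, and let $\upsilon$ be the uniform law on $\{\pm1\}$.

In both cases $(\mathcal G_0,\zeta_i)$ determines $x_i$, and $\zeta\mapsto-\zeta$ exchanges $x$ and $x'$. The two aggregates are $\bar z\pm\sum_i\zeta_ic_i$, with $\bar z$ measurable for $\mathcal G_0$. Given $\mathcal G_0$, the law of $\zeta$ is proportional to
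$$\kappa\Big(\sum_i\zeta_ic_i\Big)\prod_i\omega_i(\zeta_i)\,\upsilon(d\zeta_i),\qquad\kappa(z)=e^{-F(\bar z+z)-F(\bar z-z)}.\tag{3}$$
The kernel $\kappa$ is even and log-concave, and each $\omega_i$ is even with values in $[e^{-2\rho},1]$.

### 3.2 Two Lemmas on Signed Sums

The first lemma combines the Fourier method of Esseen (1966) with Shapley–Folkman rounding.

**Lemma 2.** There are $b_0\in(0,\frac12]$ and $C_0$, depending only on $S$, with the following property. Let $Z=\sum_i\zeta_iv_i$ be a finite sum in $\mathbb R^S$ with independent uniform signs. Let $z_b=\sum_ib_iv_i$ with $|b|\le b_0$, and let $\kappa$ be even and log-concave.

*(i)* If $\kappa$ is a density with covariance $\succeq C_0v_iv_i^\top$ for all $i$, then $\sup_w\mathbb E\kappa(w+Z)\le C\,\mathbb E\kappa(Z)$.

*(ii)* If, in some norm, all $\|v_i\|\le1$ and $\log\kappa$ is $\rho$-Lipschitz, then $\sup_w\mathbb E\kappa(w+Z)\le Ce^{S\rho}\,\mathbb E\kappa(z_b+Z)$.

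*Proof.* We first show that there is $r=r(S)$ such that, when all $|v_i|\le1$,
$$Q:=\sup_w\mathbb P(|w+Z|\le1)\le C\,\mathbb P(|z_b+Z|\le r).\tag{4}$$
Fix a smooth even $\chi\ge0$, supported in the unit ball, with $\chi(0)>0$ and $\hat\chi(z):=\int\chi(\xi)\cos(\xi\cdot z)d\xi\ge0$. Then $\hat\chi\ge1/C$ on the unit ball. Put $s(\xi)=\sum_i(\xi\cdot v_i)^2$, $\Pi(\xi)=\prod_i\cos(\xi\cdot v_i)$ and $I_0=\int\chi\Pi$. On the unit ball, $e^{-s}\le\Pi\le e^{-s/2}$. Since
$$\mathbb E\hat\chi(w+Z)=\int\chi\,\Pi\cos(\xi\cdot w)\,d\xi,$$
we have $Q\le CI_0$. Since $(\xi\cdot z_b)^2\le b_0^2s$, we also have
$$I_0-\mathbb E\hat\chi(z_b+Z)\le b_0^2\int\chi e^{-s/4}\le Cb_0^2I_0.$$
The last step contracts $\xi$ into a ball of radius at most $1/2$ on which $\chi\ge1/C$. Thus, for small $b_0$, $\mathbb E\hat\chi(z_b+Z)\ge Q/C$. As $\hat\chi$ decays rapidly, covering by unit balls shows that $\{|z_b+Z|>r\}$ contributes at most $Q/(2C)$ to this expectation when $r$ is large. This proves (4).

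For (i), take $C_0=81r^2$ and coordinates in which the covariance is $C_0I$. Then $|v_i|\le1$. By (F2), $\mathbb E\kappa(w+Z)\le CQ$ and $\mathbb P(|Z|\le r)\le C\,\mathbb E\kappa(Z)$, so (4) applies.

For (ii), let $L=\lceil r\sqrt S\rceil$. Remove $2L$ maximal bases from $(v_i)$, one after another, stopping if only zero vectors remain. Let $Z',z_b'$ be the sums over the remaining indices, and let $P$ be the convex hull of $0$ and the remaining $\pm v_i$.

Let $D$ be a symmetric convex body. By John's theorem, we may choose coordinates in which the unit ball lies between $D/L+P$ and $\sqrt S(D/L+P)$. Then $D$ lies in the ball of radius $L$, and $D+LP$ contains the ball of radius $r$. By (4),
$$\sup_w\mathbb P(w+Z\in D)\le\sup_w\mathbb P(w+Z'\in D)\le C\,\mathbb P(z_b'+Z'\in D+LP).$$
By (F5), each $y\in LP$ is a combination of the removed vectors with coefficients in $[-\frac12,\frac12]$. So $-y-(z_b-z_b')$ is such a combination with coefficients in $[-1,1]$. At a vertex of the polytope of these coefficients, at most $S$ of them differ from $\pm1$. Rounding gives signs for which $\|y+z_b-z_b'+Z-Z'\|\le S$, and these signs have probability at least $2^{-2LS}$. Hence
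$$\sup_w\mathbb P(w+Z\in D)\le C\,\mathbb P\big(z_b+Z\in D+\{\|z\|\le S\}\big).$$
This extends to unbounded $D$ by exhaustion. Integration over the superlevel sets of $\kappa$ gives (ii). □

Call $j<n$ a *break* of $a\in[0,1]^n$ unless $a_j=a_{j+1}\in\{0,1\}$. The next proof uses the sphere of Hobby and Rice (1965) and a halving argument in the spirit of Stromquist and Woodall (1985).

**Lemma 3.** Let $v_1,\dots,v_n\in\mathbb R^S$ have sum zero. There is a polygonal path from $\mathbf 0$ to $\mathbf 1$ in $[0,1]^n$ along which $\sum_ja_jv_j=0$ and $a$ has at most $4S+4$ breaks.

*Proof.* Let $\mathcal Z_k$ be the set of $a\in[0,1]^n$ with $\sum_j a_jv_j=0$ and at most $k$ breaks. It is a finite union of polytopes, so its components are polygonally connected. The diagonal joins $\mathbf 0$ to $\mathbf 1$ in $\mathcal Z_n$. Suppose that a polygonal path $a(s)$, $s\in[0,1]$, joins them in $\mathcal Z_k$, with $k>4S+4$. We join them in $\mathcal Z_{k-1}$.

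The set of breaks is constant on each open segment of the path, and can only shrink at its endpoints. Pause at each corner and interpolate between the indicators of the two adjacent sets. This gives continuous $w_j(s)\in[0,1]$ with $\sum_jw_j(s)\le k$ and $w_j(s)=1$ at every break of $a(s)$.

For $u\in\mathbb S^{S+1}$, cut $[0,n]$ into consecutive intervals of lengths $nu_l^2$, each carrying the sign of $u_l$. Let $b_j(u)$ be the length of the positive part of $[j-1,j]$. Then $b$ is continuous, $b(-u)=\mathbf 1-b(u)$, and $b$ has at most $2S+2$ breaks. By (F4), the equations
$$\sum_ja_j(s)(2b_j(u)-1)v_j=0,\qquad\sum_jw_j(s)(2b_j(u)-1)=0$$
hold on a connected set that meets $s=0$ and $s=1$.

On this set consider the vectors $ab$ and $\mathbf 1-a(\mathbf 1-b)$, with entrywise products. Both satisfy the linear constraint. A break of $ab$ is a break of $b$ or an index with $w_jb_j=1$, so there are at most $2S+2+k/2<k$ of them. The same holds for the second vector. At $s=0$ the two vectors equal $\mathbf 0$ and $\mathbf 1$, and at $s=1$ they coincide. Hence $\mathbf 0$ and $\mathbf 1$ lie in one component of $\mathcal Z_{k-1}$. □

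### 3.3 Variance Estimate

We join $x$ to $x'$ by balanced exchanges, an idea used for knapsack problems by Morris and Sinclair (2004). Here the exchanges act on a number of random bins that does not depend on $N$.

**Proposition 4.** Every system of type A or B satisfies, for $0<\theta\le\frac12$,
$$\operatorname{Var}_\nu\phi\le C\,(e^\rho/\theta)^{cS}\,\mathcal V_{2\theta}(\phi).$$

*Proof. Step 1: a reservoir.* Use (3), and give the span of the $c_i$ the Euclidean structure in which $\sum_ic_ic_i^\top=I$. Thus $|c_i|\le1$ and $\sum_i|c_i|^2\le S$. All vectors below lie in this span.

Put $p=\theta e^{-2\rho}$. Include each $i$ in a set $R$ independently, with probability $p/\omega_i(\zeta_i)\in[p,\theta]$. We claim that, for a suitable $C$, the event $\Omega=\{\sum_{i\in R}c_ic_i^\top\succeq(p/C)I\}$ satisfies
$$\mathbb P(\Omega\mid\mathcal G_0,\zeta)\ge p^S/2.\tag{5}$$
By monotonicity, we may assume that all inclusion probabilities equal $p$. Call $c_i$ small if $|c_i|^2\le p/(32S)$. The matrix $\sum_{\rm small}(1_{i\in R}-p)c_ic_i^\top$ has mean squared Frobenius norm at most $p^2/32$, so its norm is at most $p/4$ with probability at least $1/2$. Independently, with probability at least $p^S$, the set $R$ contains a maximal basis of the other vectors. There are at most $32S^2/p$ of those, so by (F5) this basis carries at least a fraction $p/(32S^3)$ of their quadratic form. In each direction, one of the two classes carries half of the identity. This proves (5).

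Let $\mathcal G$ be generated by $\mathcal G_0$ and $R$. From now on, $\zeta$ denotes only the coordinates outside $R$, and $z(\zeta)=\sum_{i\notin R}\zeta_ic_i$. Given $\mathcal G$, the law of $\zeta$ is
$$\lambda\propto q(z(\zeta))\prod_{i\notin R}w_i(\zeta_i)\upsilon(d\zeta_i),\qquad w_i=\omega_i-p\in[p,1],\qquad q(z)=\mathbb E\kappa(z+Z_R).$$
Here $Z_R$ is the combination of the $c_i$, $i\in R$, with independent coefficients of law $\upsilon$.

*Step 2: the kernel $q$.* On $\Omega$, there are $\delta=\sqrt p/C\le1$ and $\Gamma=Ce^{cS\rho}\ge1$ such that, for all $u$,
$$q(su+y)\ge q(u)/\Gamma\qquad\text{if }|s|\le1-\theta,\ |y|\le\theta\delta.\tag{6}$$

In type A, $q$ is even and log-concave. By (F2), the density $\varphi$ of $Z_R$ satisfies $\varphi(2y)\ge\sup\varphi/C$ for $|y|\le\delta$. For such $y$,
$$q(y)\ge2^{-S}\!\int\kappa(z/2)\varphi(y-z/2)\,dz\ge2^{-S}\!\int\kappa(z)\sqrt{\varphi(2y)\varphi(z)}\,dz\ge q(0)/C.$$

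In type B, Lemma 2(ii) gives $q(y)\ge\sup q/(Ce^{cS\rho})$ for $|y|\le\delta$. Next, take two copies of $Z_R$ and condition on the sum of each pair of signs. This writes $q(z+w)q(z-w)$ as a mixture of terms $\mathbb E\tilde\kappa(w+\tilde Z)$. Here $\tilde Z$ is a signed sum, and $\tilde\kappa=\kappa(z'+\cdot)\kappa(z'-\cdot)$ with $z'$ independent of $w$. Lemma 2(ii) yields $q(z+w)q(z-w)\le Ce^{cS\rho}q(z)^2$.

In both types, (6) follows by applying (F6) first between $u$ and $-u$, and then between $su/(1-\theta)$ and $y/\theta$.

*Step 3: a chain of patterns.* Work on $\Omega$, and set
$$k=4S+5,\qquad\eta=\frac{\theta\delta}{4k},\qquad\tau^2=\frac{\eta^4}{256S},\qquad n=\Big\lceil\frac{4S^2}{\tau^4}\Big\rceil.$$
Note that $k\le\theta n/2$. Call $i\notin R$ *heavy* if $|c_i|>\tau$. There are at most $S/\tau^2$ heavy agents. Throw the agents outside $R$ independently and uniformly into $n$ bins.

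Fix $\zeta$, put $u=z(\zeta)$, and let $l_j$ be the sum of $\zeta_ic_i$ over the non-heavy agents of bin $j$. Call the binning *good* for $\zeta$ if no bin has two heavy agents and $|l_j-u/n|\le\eta$ for all $j$. The first condition fails with probability at most $1/8$. Moreover,
$$|\mathbb El_j-u/n|\le\frac S{\tau^2n}\le\frac\eta2,\qquad\sum_j\mathbb E|l_j-\mathbb El_j|^4\le\frac{3S^2}n+S\tau^2\le2S\tau^2.$$
By Markov's inequality, the binning is therefore good with probability at least $3/4$, for every $\zeta$.

A *pattern* is a word $\sigma\in\{+,-,*\}^n$. Let $\epsilon\in\{\pm1\}^n$ be obtained by reading $*$ as $+$, and let $\bar\epsilon$ be its average. Let $\zeta^\sigma$ be $\zeta$ with the coordinates in bin $j$ multiplied by $\epsilon_j$. Let $I(\sigma)$ be the set of heavy agents in starred bins. Two patterns are *adjacent* if they carry equal signs outside a set of at most $\theta n$ bins, which includes all their stars. The agents in the smallest such set form the *block* $B$ of the pair.

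Apply Lemma 3 to $v_j=\sum_{i\in\text{bin }j}\zeta_ic_i-u/n$, and put $\vartheta=\mathbf 1-2a$. Record the successive patterns of $\vartheta$, with $*$ at fractional entries, and erase loops. These patterns belong to a fixed family of at most $\mathsf P=(3n)^k$ words, since a word is determined by its first letter, its breaks and the letters following them. Each has at most $k$ stars, and two consecutive ones agree outside the stars of one of them.

Keep the part of the chain from the last pattern with $\bar\epsilon>1-\theta$ to the next one with $\bar\epsilon<-1+\theta$. Replace these two by the all-plus and all-minus words. Since $k\le\theta n/2$, consecutive patterns remain adjacent. All interior patterns have $|\bar\epsilon|\le1-\theta$.

*Step 4: change of variables.* Let $q_I(\zeta)$ be the integral of $q(z(\zeta))\prod_{i\in I}w_i(\zeta_i)$ over the coordinates in $I$, with respect to $\upsilon$. Call $\sigma$ *admissible* at $\zeta$ if
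$$q_{I(\sigma)}(\zeta^\sigma)\ge\epsilon_0\,q(z(\zeta)),\qquad\epsilon_0=\Gamma^{-1}(p\eta e^{-2\rho})^k.$$
The two end patterns are admissible because $q$ is even. For a good binning, so is each interior pattern $\sigma$. To see this, let $\vartheta$ be a point of the path with pattern $\sigma$. Obtain $\zeta'$ from $\zeta^\sigma$ by setting $\zeta_i'=\vartheta_j\zeta_i$ for $i\in I(\sigma)$ in bin $j$. Since $\sum_j\vartheta_jv_j=0$,
$$z(\zeta')=\bar\epsilon u+\sum_j(\epsilon_j-\vartheta_j)(l_j-u/n).$$
The last sum has length at most $2k\eta=\theta\delta/2$, and $|I(\sigma)|\le k$. In type A, (6) still applies when each coordinate in $I(\sigma)$ moves by at most $2\eta$. In type B, changing one such coordinate changes $\log q$ by at most $2\rho$. Admissibility follows in both cases.

Let $h$ be a bounded function of $\zeta$, and write $h_I=\lambda[h\mid\zeta_{I^c}]$. If $\sigma,\sigma'$ are adjacent with block $B$, then $h_B(\zeta^\sigma)=h_B(\zeta^{\sigma'})$. For a good binning, telescoping along the chain gives
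$$(h(\zeta)-h(-\zeta))^2\le2\mathsf P\sum_{(\sigma,\sigma')}1_{\{\sigma\text{ admissible at }\zeta\}}\,(h_{I(\sigma)}-h_B)^2(\zeta^\sigma).$$
The sum runs over all ordered adjacent pairs in the fixed family.

The squared factor does not depend on the coordinates in $I(\sigma)\subset B$, and sign changes preserve $w_i$ and $\upsilon$. By admissibility, each summand therefore has $\lambda$-integral at most
$$\epsilon_0^{-1}\lambda[(h_{I(\sigma)}-h_B)^2]\le\epsilon_0^{-1}\lambda[(h-h_B)^2].$$
For a fixed pair of patterns, $B$ contains the agents outside $R$ independently, with probability at most $\theta$. Averaging over binnings gives
$$\lambda[(h(\zeta)-h(-\zeta))^2]\le3\mathsf P^3\epsilon_0^{-1}\,\mathbb E_B\,\lambda[(h-h_B)^2],\tag{7}$$
where $B$ is now a $\theta$-block in $R^c$.

*Step 5: conclusion.* Take $h(\zeta)=\mathbb E[\phi(x)\mid\mathcal G,\zeta]$, so that $h(-\zeta)=\mathbb E[\phi(x')\mid\mathcal G,\zeta]$. By (5),
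$$p^S\operatorname{Var}_\nu\phi\le\mathbb E\big[1_\Omega(\phi(x)-\phi(x'))^2\big]\le6\,\mathbb E(\phi(x)-h)^2+3\,\mathbb E\big[1_\Omega(h(\zeta)-h(-\zeta))^2\big].$$
Let $\mathcal F$ be generated by $\mathcal G$, $B$ and $\zeta_{B^c}$. Both $\mathbb E(\phi(x)-h)^2$ and $\mathbb E(h-h_B)^2$ are at most $\mathbb E\operatorname{Var}(\phi(x)\mid\mathcal F)$.

Given $\mathcal G_0$ and all the $\zeta_i$, the set $R\cup B$ contains the agents independently, with probabilities $p_i'\le2\theta$. For $i\notin R\cup B$, the field $\mathcal F$ determines $x_i$ and $p_i'$. Add each such $i$ with probability $(2\theta-p_i')/(1-p_i')$. The result is a $2\theta$-block $\tilde B$, and $\nu[\phi\mid x_{\tilde B^c}]$ is a function of $\mathcal F$ and fresh randomness. Since conditional expectation minimizes the mean squared error, $\mathbb E\operatorname{Var}(\phi(x)\mid\mathcal F)\le\mathcal V_{2\theta}(\phi)$.

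Finally, $p^{-S}\mathsf P^3\epsilon_0^{-1}\le C(e^\rho/\theta)^{cS}$, so (7) completes the proof. □

### 3.4 Entropy Estimate

We now fix random groups of agents repeatedly, as in the localization schemes of Chen and Eldan (2022), and allow an additive error.

**Proposition 5.** Every system of type A or B satisfies, for $0<\theta\le1$ and bounded $\phi\ge0$,
$$\operatorname{Ent}_\nu\phi\le4\theta^{-cS}\big(\mathcal E_\theta(\phi)+C(1+\rho)^2\,\nu[\phi]\big).$$

*Proof.* Let $\ell=1032S$, and let $K$ denote quantities bounded by $C(1+\rho)^2$. We show that, for every partition $G_1,\dots,G_\ell$ of the agents and every law $\pi$ with bounded density with respect to $\nu$,
$$\sum_jH(\pi_{G_j}|\nu_{G_j})\le\tfrac\ell2H(\pi|\nu)+K.\tag{8}$$
Empty groups are allowed. Averaging (8) over a uniformly random partition and using the chain rule gives $\operatorname{Ent}_\nu\phi\le2\mathcal E_{1-1/\ell}(\phi)+K\nu[\phi]$. Iterating $\lceil\ell\log(1/\theta)\rceil$ times on the conditional systems then proves the proposition.

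*Step 1: smoothing.* Under $\bigotimes_i m_i$, add independent vectors $\xi_0,\dots,\xi_\ell$. The vector $\xi_0$ has density proportional to $e^{-F(-z)}$ on a large centered ball, and the others have a common centered Gaussian density $\gamma$. In type A, its variance is very small. In type B, its covariance is $2C_0I$ in coordinates with $|z|\le\|z\|\le\sqrt S|z|$.

Put $y_j=\xi_j+\sum_{i\in G_j}g_i(x_i)$, adding $\xi_0$ to $y_1$. The law of $x$ given $\sum_jy_j=0$ has density between $e^{-K}$ and $e^K$ with respect to $\nu$. This follows from the continuity of $F$ in type A and from its Lipschitz bound in type B. Replacing $\nu$ by this law changes each term of (8) by at most $K$.

We extend $\nu$ to include the $\xi_j$, and extend $\pi$ with the same density. Let $\nu_j,\pi_j$ be the marginals on group $j$ together with its added vectors, and let $\bar m_j$ be the corresponding unconditioned law. It suffices to bound $\sum_jH(\pi_j|\nu_j)$. Write $H=H(\pi|\nu)$.

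*Step 2: approximate log-concavity.* Let $q$ be the unconditioned density of $\xi_j+\sum_{i\in G_j}g_i(x_i)$. Symmetrize as in Section 3.1, with $F=0$ and $Z=\sum_{i\in G_j}\zeta_ic_i$. Then
$$q(z+w)q(z-w)\propto\mathbb E\big[\tilde\gamma(z-\bar z)\,\mathbb E[\tilde\gamma(w+Z)\mid\mathcal G_0]\big],$$
where $\tilde\gamma$ is Gaussian with half the covariance of $\gamma$. We claim that the inner expectation is at most $e^K$ times its value at $w=0$.

In type B, this is Lemma 2(i). In type A, remove $\lceil3SC_0\rceil$ successive maximal bases from $(c_i)$, and make their coefficients uniform at the cost of a factor $e^K$. Convolving their sum with $\tilde\gamma$ gives an even log-concave density. By (F5), its covariance dominates $C_0c_ic_i^\top$ for each remaining $i$. Condition on the remaining $|\zeta_i|$ and apply Lemma 2(i).

By (F6), and since convolution preserves log-concavity, the density $q_j$ of $y_j$ is within a factor $e^K$ of a positive log-concave density $\hat q_j$ with Gaussian tails.

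Tilting every group by $e^{t\cdot y_j}$ does not change $\nu$. Choose $t$ to minimize $\sum_j\log\int e^{t\cdot y}\hat q_j(y)dy$, so that the tilted means sum to zero. After translating the $y_j$, we may therefore assume that each $\hat q_j$ is centered and that the constraint is still $\sum_jy_j=0$.

For a set $J$ of groups, write $q_J,\hat q_J$ for the convolutions over $J$. The subscripts "all" and $-j$ denote all groups and all groups but $j$. By (F2), $\sup\hat q_J\le C\hat q_J(0)$, and both are comparable to $(\det\operatorname{Cov}\hat q_J)^{-1/2}$.

Put $\Phi_j=-\log(\hat q_j/\hat q_j(0))\ge-C$ and $\Phi(y)=\sum_j\Phi_j(y_j)$. Since $\Phi(y/2)\le\Phi(y)/2$, scaling in the subspace $\sum_jy_j=0$ gives $\nu[e^{\Phi/2}]\le e^K$. The variational formula for entropy then gives
$$\pi[\Phi]\le2H+K.\tag{9}$$

*Step 3: comparison with the product law.* Write each $\operatorname{Cov}\hat q_j$ as a sum of $S$ matrices $vv^\top$, and take a maximal basis of all these vectors. It meets a set $J$ of at most $S$ groups. By (F5), $\operatorname{Cov}\hat q_{\rm all}\preceq C\operatorname{Cov}\hat q_J$.

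The marginal of $\nu$ outside $J$ has density $q_J(-\sum_{j\notin J}y_j)/q_{\rm all}(0)\le e^K$ with respect to $\bigotimes_{j\notin J}\bar m_j$. Superadditivity of entropy relative to a product law gives $\sum_{j\notin J}H(\pi_j|\bar m_j)\le H+K$. Bounding each term with $j\in J$ by $H$, we obtain
$$\sum_jH(\pi_j|\nu_j)\le(S+1)H+K+\pi\Big[\sum_{j\notin J}\Psi_j\Big],\qquad\Psi_j=\log\frac{d\bar m_j}{d\nu_j}=\log\frac{q_{\rm all}(0)}{q_{-j}(-y_j)}.\tag{10}$$
Since $\nu[e^{\Psi_j}]=1$, the variational formula also gives
$$\pi[\max_j\Psi_j^+]\le H+\log(\ell+1).\tag{11}$$

*Step 4: most $\Psi_j$ are small.* Fix $y$ with $\sum_jy_j=0$. Let $P$ be the orthogonal projection of $\mathbb R^\ell$ onto the row space of $[y_1\cdots y_\ell]$. Then $y_j=\sum_lP_{jl}y_l$, $|P_{jl}|\le P_{jj}^{1/2}$ and $\operatorname{tr}P\le S$. So $P_{jj}\le1/256$ for all but at most $256S$ indices $j$.

For such $j$, the identity $-y_j=\sum_l(\frac1{16}-P_{jl})y_l$ gives
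$$-y_j=\sum_{l\ne j}t_ly_l,\qquad0\le t_l\le\tfrac18.$$
Log-concavity and $\sup\hat q_l\le C\hat q_l(0)$ imply, for all $z_l$,
$$\hat q_l(t_ly_l+z_l/2)\ge\sqrt{\hat q_l(2t_ly_l)\,\hat q_l(z_l)}\ge C^{-1}e^{-t_l\Phi_l(y_l)}\hat q_l(z_l).$$
Multiply over $l\ne j$ and integrate over $\sum_{l\ne j}z_l=0$. This gives $\hat q_{-j}(-y_j)\ge C^{-1}e^{-\Phi/8}\hat q_{-j}(0)$. Since $\hat q_{\rm all}(0)\le\sup\hat q_{-j}\le C\hat q_{-j}(0)$, we get $\Psi_j\le\Phi/8+K$. Hence, pointwise,
$$\sum_{j\notin J}\Psi_j\le256S\max_j\Psi_j^++\frac\ell8\Phi+K.$$
By (9)–(11), $\sum_jH(\pi_j|\nu_j)\le(257S+1+\ell/4)H+K$, which proves (8). □

## 4. UNIFORM MIXING AND DISTRIBUTED PRIMAL DECOMPOSITION

### 4.1 The Logarithmic Sobolev Inequality

The two estimates are combined through Rothaus' inequality, as in Wang (2024).

**Theorem 6.** Let Assumption 1 hold. The measure (2) satisfies, for all $C^1$ functions $\phi$,
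$$\operatorname{Ent}_\nu\phi^2\le\frac{C\,e^{cS\rho}}\alpha\,\nu[|\nabla\phi|^2],\tag{12}$$
where $c$ is universal and $C$ depends only on $S$.

*Proof.* First suppose that (B) holds, or that (A) holds with all $n_i=1$. Then $\nu$ is a system, and $V-\sum_iW_i$ is $\alpha$-strongly convex.

Let $\theta=e^{-\rho}$ and let $B$ be a $\theta$-block. Enlarge it to $B'$, adding each $i\notin B$ independently with a probability that depends only on $x_i$, so that
$$\mathbb P(i\in B'\mid x)=e^{W_i(x_i)-\rho}.$$
Given $(B,x_{B^c})$, the set $B'$ carries no further information on $x$. The pair $(B',x_{B'^c})$ is determined by $(B,B',x_{B^c})$. Hence $\mathcal V_\theta$ and $\mathcal E_\theta$ are at most the mean conditional variance and entropy given $(B',x_{B'^c})$.

By Bayes' rule, the conditional potential of $x_{B'}$ is $V-\sum_{i\in B'}W_i$, which is $\alpha$-strongly convex in $x_{B'}$. By (F1),
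$$\mathcal V_\theta(\phi)\le\alpha^{-1}\nu[|\nabla\phi|^2],\qquad\mathcal E_\theta(\phi^2)\le2\alpha^{-1}\nu[|\nabla\phi|^2].$$
Proposition 4, with parameter $\theta/2$, gives $\operatorname{Var}_\nu\phi\le Ce^{cS\rho}\alpha^{-1}\nu[|\nabla\phi|^2]$. Proposition 5, applied to $(\phi-\nu[\phi])^2$, and Rothaus' inequality then give (12). Denote the resulting constant by $\Lambda$.

Now let (A) hold in arbitrary dimensions, and suppose that (12) fails with constant $\Lambda$. Normalize the offending $\phi$ so that $\nu[\phi^2]=1$. Then
$$\int(1-\phi^2)e^{-V}\ge0,\qquad\int\big(\phi^2\log\phi^2-\Lambda|\nabla\phi|^2\big)e^{-V}>0.$$
The factor $e^{-f_i}$ is $e^{-W_i-\alpha|x_i|^2/2}$ times a log-concave function. Apply (F3) to these log-concave functions, one agent at a time. Both inequalities persist, and each agent is reduced to a point or a segment.

In arclength coordinates, the resulting law $\nu'$ is covered by the first part. But $\nu'[\phi^2]\le1$ implies
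$$\operatorname{Ent}_{\nu'}\phi^2\ge\nu'[\phi^2\log\phi^2]>\Lambda\nu'[|\nabla\phi|^2],$$
which is a contradiction. □

**Corollary 7.** Let Assumption 1(A) hold, where the $X_i$ may now be unbounded closed convex sets with nonempty interior. Let $\nu$ have density proportional to $e^{-\sum_if_i}$ on either of the following subsets of $\prod_iX_i$:

- $\{\sum_ig_i(x_i)\le b\}$, assumed to have positive volume;
- $\{\sum_ig_i(x_i)=b\}$, assumed to meet the interior of $\prod_iX_i$.

Then (12) holds for bounded $C^1$ functions with bounded gradient.

*Proof.* For bounded $X_i$, take $F(z)=t|(z-b)_+|^2$ or $F(z)=t|z-b|^2$. As $t\to\infty$, the measures (2) converge weakly to $\nu$, and the constant in (12) does not depend on $t$. Unbounded sets are handled by intersecting with growing balls. □

### 4.2 Algorithm Description

We return to (1), now with arbitrary nonempty compact sets $X_i$ and continuous data satisfying $0\le f_i\le1$ and $\|g_i\|_\infty\le1$. The $N\ge2$ agents communicate over a connected undirected graph. Its neighbor sets are $\mathcal N_i$, its Laplacian is $\mathcal L$, and its spectral gap is $\lambda_2$. Fix $\varepsilon,\delta\in(0,1]$, put $M=2/\delta$ and $a=\varepsilon/(8S)$, and define
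$$p_i(y_i)=\min_{x_i\in X_i}\ f_i(x_i)+M\psi(g_i(x_i)-y_i).\tag{13}$$
This is the local problem of Camisa and Notarstefano (2019), with $X_i$ in place of its convex hull. The function $p_i$ is Lipschitz, and we set $\nabla p_i=0$ on the null set where it is not differentiable.

---

**Distributed Algorithm** (agent $i$)

**Noise:** each edge independently carries a standard Gaussian vector $\xi_{ij}=-\xi_{ji}$ and a standard Brownian motion $B_{ij}=-B_{ji}$ in $\mathbb R^S$.

**Initialization:** $y_i(0)=-\delta\mathbf 1+\sum_{j\in\mathcal N_i}\xi_{ij}$.

**Evolution:** compute $\mu_i=-\nabla p_i(y_i)-ay_i$, receive $\mu_j$ from the neighbors, and follow
$$dy_i=\sum_{j\in\mathcal N_i}(\mu_i-\mu_j)\,dt+\sqrt{2/\beta}\sum_{j\in\mathcal N_i}dB_{ij}.$$

**Output:** a minimizer $x_i(t)$ of (13) at $y_i(t)$.

---

### 4.3 Theoretical Properties of the Algorithm

**Theorem 8.** In the setting of Section 4.2, suppose that (1) remains feasible under the restriction $\sum_ig_i(x_i)\le-\delta N\mathbf 1$, and let $J_\delta$ be the globally optimal cost of the restricted problem. There are $\beta$ and $C'$, depending only on $S,\varepsilon,\delta$, with the following property. For each $\eta\in(0,1)$ and each
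$$t\ge C'\lambda_2^{-1}\log(N/\eta),$$
with probability at least $1-\eta-e^{-N}$, the point $x(t)$ is feasible for (1) and has cost at most $J_\delta+\varepsilon N$.

*Proof.* The process stays in $\mathcal Y=\{\sum_iy_i=-\delta N\mathbf 1\}$. There it is an Ornstein–Uhlenbeck process with an added bounded drift, so it is well defined in law. Put $P(y)=\sum_ip_i(y_i)+a|y|^2/2$. The process is reversible for $\nu\propto e^{-\beta P}$ on $\mathcal Y$, with Dirichlet form
$$\beta^{-1}\nu\big[\nabla\phi^\top(\mathcal L\otimes I)\nabla\phi\big]\ge\beta^{-1}\lambda_2\,\nu\big[|\nabla_{\mathcal Y}\phi|^2\big].$$

We first choose $\beta$. Let $x^\star$ attain $J_\delta$, and add an equal share of the slack to each $g_i(x_i^\star)$. This gives $y^\star\in\mathcal Y$ with $\|y_i^\star\|_\infty\le2$ and $P(y^\star)\le J_\delta+\varepsilon N/4$. On the ball in $\mathcal Y$ of radius $\varepsilon\sqrt N/(4M+4)$ around $y^\star$, we have $P\le J_\delta+\varepsilon N/2$.

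This ball has volume at least $e^{-C''N}$, and $\int_{\mathcal Y}e^{-P}\le e^{C''N}$, where $C''$ depends only on $S,\varepsilon,\delta$. Since $J_\delta+\varepsilon N\le2N$, for $\beta\ge1$ we obtain
$$\nu(P>J_\delta+\varepsilon N)\le\exp\big(-\beta\varepsilon N/2+(2C''+2)N\big).$$
Fix $\beta$ so that the right-hand side is at most $e^{-N}$.

The difference $p_i(y_i)-M\psi(-y_i)$ has oscillation at most $2M+1$. Thus Corollary 7 applies with $\alpha=\beta a$ and $\rho=\beta(2M+1)$. Consequently, the entropy of the law of $y(t)$ relative to $\nu$ decays at rate at least $\lambda_2/C'$.

Initially this entropy is at most $C'N^2$. Indeed, $\mathbb EP(y(0))\le C'N^2$ and $\log\int_{\mathcal Y} e^{-\beta P}\le C''N$. Also, the Gaussian vector $y(0)$ has nonnegative differential entropy on $\mathcal Y$, because the nonzero eigenvalues of $\mathcal L$ have product at least one by the matrix-tree theorem. By Pinsker's inequality, at the stated times the law of $y(t)$ is within $\eta$ of $\nu$ in total variation.

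On the event $P(y(t))\le J_\delta+\varepsilon N$, the cost bound holds. Moreover, $\sum_i\psi(g_i(x_i)-y_i)\le2N/M=\delta N$, so $\sum_ig_i(x_i)\le\sum_iy_i+\delta N\mathbf 1=0$. □

**Remark 9.** Theorem 8 concerns continuous time and exact solutions of the local problems (13). Its restriction and its error are proportional to $N$. When convex relaxations are tractable, they can give smaller errors. □

## 5. EXAMPLE: THE EXPONENT HAS THE RIGHT ORDER

Take $N=S$, $X_i=[0,1]$, and let $g_i(x_i)$ be $x_i$ times the $i$-th coordinate vector. With $\bar z$ the average of the entries of $z$, put
$$W_i(x_i)=\rho\min\{x_i,1-x_i\},\qquad f_i=\frac{x_i^2}2+W_i,\qquad F(z)=\frac\rho2\sum_i|z_i-\bar z|.$$
Both alternatives of Assumption 1 hold with $\alpha=1$, the second in the $\ell_1$ norm. Let $\rho\ge120$.

On the slab $|\bar x-\frac12|\le\frac14$, each agent contributes at least $\rho/8$ to $V$. On the two corner cubes of side $1/\rho$ at $\mathbf 0$ and $\mathbf 1$, we have $V\le2S$. Let $\phi$ be $4\bar x-2$ clipped to $[-1,1]$. Its gradient vanishes outside the slab, so
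$$\frac{\operatorname{Var}_\nu\phi}{\nu[|\nabla\phi|^2]}\ge\frac{2\rho^{-S}e^{-2S}}{16\,e^{-S\rho/8}}\ge\frac18e^{S\rho/16}.$$
An LSI with constant $\Lambda$ bounds this ratio by $\Lambda/2$. Hence the exponent $S\rho$ in (12) is optimal up to a universal factor, under either alternative.

## 6. CONCLUSIONS

We proved that, under Assumption 1, the log-Sobolev constant of a constraint-coupled nonconvex problem is controlled by the number of coupling constraints and by the nonconvexity of a single agent, whatever the number of agents. This yields a convergence time for a noisy primal decomposition that requires no convexification. We have not determined the best $c$ or the growth of $C$ with $S$. For finite local sets, our uniform estimates concern block updates, and a uniform bound for single-agent updates is not established here.
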